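# Unfolding a Poisson intensity with a simulated folding operator: how many events to simulate, and where

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intensity $f$ of a Poisson process on the torus is to be recovered from folded data, when the folding kernel is accessible only through $N$ calls to a simulator. The kernel need not be a convolution. We assume that it is mildly ill-posed of known order, that it obeys a size bound, and that the folding operator and its inverse are almost diagonal in a wavelet basis. Up to powers of $\log N$, we determine the local minimax error caused by the simulation. This is done at every kernel satisfying a positivity condition, and at every $f$ which is bounded, bounded away from zero and has some Sobolev smoothness. The error is an explicit functional of the ranked wavelet coefficients of $f$. It is attained by a design which looks at the data once, and no sequential strategy does better. We also find the exact minimax exponents over Besov balls of bounded functions with $1\le p\le2$ and $d/p\le\alpha<r$, where $r$ is the regularity of the operator. On these balls, a simulated sample polynomially smaller than the data sample gives the exponent available with a known kernel. For $p<2$, and in an explicit range of the other parameters, every simulation run without seeing the data is polynomially inefficient.

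**Key words:** Poisson process, unfolding, Monte Carlo response matrix, sequential design, wavelets, minimax rates

## 1 Introduction

Let $E=\mathbb R^d/\mathbb Z^d$ be the torus, and consider a Poisson process on $E$ with intensity $tf$. A detector moves a point from $x$ to a random position with density $k(x,\cdot)$, or loses it with probability $1-\int k(x,y)\,dy$. The data then form a Poisson process $\Pi_t$ with intensity $tg$, where

$$g(y)=(\mathscr Kf)(y)=\int_E k(x,y)f(x)\,dx .$$

The unfolding problem is to estimate $f$. For known kernels it is well understood; see Johnstone and Silverman (1990), Donoho (1995) and Antoniadis and Bigot (2006).

In high energy physics, $k$ is given by a computer program. For an input $x$, the program returns an independent draw from $k(x,\cdot)$, or reports that the point was lost. Each call is expensive, and the randomness of the simulated sample is a recognized source of error (Barlow and Beeston (1993)).

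Szkutnik (2000) studied unfolding with an approximately specified operator, typically a matrix simulated from flat distributions in histogram bins. His convergence rates, for quasi-maximum likelihood histogram estimators, are expressed through the discretized operator and do not involve the size of the simulation. He left open whether rates for that setup can be stated in terms of smoothness of $f$. We take up the underlying problem without fixing the estimator. What accuracy is possible with $N$ calls, and at which points should the simulator be called?

Two kinds of answers to the first question are available. Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008) observe a general operator in Gaussian noise, whose level corresponds to $N^{-1/2}$. For smoothness $\alpha$ and degree of ill-posedness $b$, the minimax squared error is of order $\min(t,N)^{-2\alpha/(2\alpha+2b+d)}$. Thus $N$ must be of the order of $t$ if nothing is to be lost. If the operator is known to be a convolution, the additional error is only of order $N^{-\min(1,\alpha/b)}$; see Neumann (1997), Johannes (2009) and, for Poisson processes, Kroll (2019). Delattre et al. (2012) extend this theory to operators with a known block-diagonal structure. Such structure is not available when the resolution of the detector varies from place to place in an unknown way.

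The result closest to ours is Theorem 5.5 of Hoffmann and Reiss (2008). It improves the upper bound for operators with sparse wavelet matrices, but their lower bounds concern the class without sparsity. In none of these papers can the statistician choose where the operator is probed.

We allow that choice. A *strategy* selects the inputs $X_1,\dots,X_N$ successively, possibly at random, using the data and all earlier inputs and outputs. It is called *blind* if it does not use the data. It is called *bounded* if each $X_i$ has a conditional density, given the data and the past, bounded by a fixed constant. Flat sampling is both blind and bounded. Sampling from a bounded density fitted to the spectrum is bounded as well.

In section 2 we introduce two functionals, $\mathscr E_N(f)$ and $\mathscr E^\flat_N(f)$. Up to logarithms, and under the assumptions stated there, they are the smallest simulation errors attainable at an individual $f$ by arbitrary and by bounded strategies. Theorem 1 gives the upper bounds and Theorem 2 the lower bounds. In section 3, Theorem 3 gives the minimax exponents over Besov balls, and hence the necessary size of the simulation. For example, take a sufficiently regular kernel with a Laplace-type singularity, and a class of one-dimensional spectra which admits jumps. Up to factors $t^{o(1)}$, blind simulation needs $t^{4/5}$ events, while simulation guided by the data needs $t^{3/5}$. All proofs are in section 4.

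Several ingredients are borrowed. Thresholding the wavelet matrix of a noisy operator is due to Hoffmann and Reiss (2008), and data-dependent Galerkin spaces were used by Cohen et al. (2004). Cohen et al. (2001) compute each column of a known matrix with an accuracy adapted to the coefficient it multiplies. Gains from sequential design in regression were shown by Castro et al. (2005) and Bull (2013). The allocation of observations in inverse proportion to the ranks of wavelet coefficients comes from the latter paper.

## 2 Guided and flat simulation

Let $(\psi_\lambda)$ be an orthonormal basis of $L^2(E)$ made of periodized tensor products of compactly supported Daubechies wavelets. An index $\lambda$ consists of a level $|\lambda|=j\ge0$, a position $x_\lambda\in2^{-j}\mathbb Z^d/\mathbb Z^d$, and one of at most $2^d$ types. The constant function is counted as a separate type at level zero, and all other basis functions integrate to zero. For some $c_0\ge\sqrt d$, we have $|\psi_\lambda|\le c_02^{jd/2}$, and $\psi_\lambda$ vanishes outside the closed ball $I_\lambda$ with centre $x_\lambda$ and radius $c_02^{-j}$. The balls of any one level have bounded overlap and volume at least $2^{-jd}$.

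Functions are identified with their coefficient sequences. We write $\|\cdot\|$ for the $L^2$-norm and $\|v\|_{(s)}^2=\sum_\lambda2^{2s|\lambda|}v_\lambda^2$ for the Sobolev-type norm of order $s$. Put

$$D(\mu,\lambda)=1+2^{\min(|\mu|,|\lambda|)}|x_\mu-x_\lambda|,\qquad
\omega_{s,s'}(\mu,\lambda)=\frac{2^{-\left||\mu|-|\lambda|\right|(d/2+s)}}{D(\mu,\lambda)^{d+s'}} .$$

Fix a degree of ill-posedness $b>0$ and a regularity $r>0$. Write $\omega=\omega_{r,r}$ and $\gamma=\max(d-b,0)$. The normalized matrix of the folding operator is

$$A_{\mu\lambda}=2^{b|\mu|}\langle\mathscr K\psi_\lambda,\psi_\mu\rangle .$$

Let $\mathbf K(L)$ be the class of substochastic kernels with the following properties.

**A1.** $k(x,y)\le L|x-y|^{-\gamma}$ for every $x$ and almost every $y$.

**A2.** $|A_{\mu\lambda}|\le L\,\omega(\mu,\lambda)$ for all $\mu,\lambda$.

**A3.** $A$ is invertible on $\ell^2$, and $|(A^{-1})_{\mu\lambda}|\le L\,\omega(\mu,\lambda)$ for all $\mu,\lambda$.

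For lower bounds only, we use a positivity condition. It allows one-sided singularities.

**B1.** $k(x,x+z)\ge L^{-1}|z|^{-\gamma}$ for every $x$ and almost every $z\in(0,1]^d$, where $|z|$ is the Euclidean norm.

Condition A2 is almost diagonality in the sense of Frazier and Jawerth (1990). A pseudodifferential operator $T$ of order $\beta$ satisfies $|\langle T\psi_\lambda,\psi_\mu\rangle|\le C2^{\beta|\mu|}\omega(\mu,\lambda)$ for any prescribed $r$, provided the wavelets are regular enough (see Dahmen (1997)). The inverse of an invertible elliptic operator is again pseudodifferential (Shubin (2001)). Hence A2 and A3 hold for all invertible elliptic operators of order $-b$.

For an example, let $d=1$ and $Y=X+c(X)Z$ modulo one. Here $Z$ is a gamma variable with shape $b$, or a Laplace variable, in which case $b=2$. For a smooth positive resolution function $c$, the operator is elliptic of order $-b$. It is invertible, for instance, when $c$ is close to a constant in a sufficiently strong norm. All four conditions then hold for large $L$. The case $b=1/2$ has the same singularity as the Wicksell kernel. In any dimension, the periodized kernel of $(I-\Delta)^{-b/2}$, $b\ne d$, is another example.

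Two exponents govern the simulation error:

$$\kappa=2b+\gamma-d=\max(b,\,2b-d),\qquad \theta=\frac{2r}{2r+2b+d}.$$

Let $f^*_{j,m}$ be the $m$-th largest of the numbers $|f_\lambda|$ with $|\lambda|=j$. Define

$$\mathscr E_N(f)=\sum_{j,m}(f^*_{j,m})^2\min\Big\{1,\Big(\frac{2^{\kappa j}m}{N}\Big)^{\theta}\Big\},\qquad
\mathscr E^\flat_N(f)=\sum_{j,m}(f^*_{j,m})^2\min\Big\{1,\Big(\frac{2^{\kappa j}2^{dj}}{N}\Big)^{\theta}\Big\}. \tag{1}$$

The first functional charges each coefficient according to its rank. The second charges it according to the number of positions at its level.

We now describe the procedure. Let $N\ge3$, $\ell=\log N$ and $J=\lceil\kappa^{-1}\log_2N\rceil$. The procedure starts from any estimator $\hat g$ of the *folded* intensity, computed from the data, with $\|\hat g\|_{(b)}<\infty$.

*Step 1: simulation.* Let $R(\lambda)$ be the rank of $|\hat g_\lambda|$ within its level. Rank one is the largest, and ties are broken in a fixed order. The *guided design* is the probability density

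$$q(x)\ \propto\ \sum_{|\lambda|\le J}\frac{1}{R(\lambda)\,\big(2^{-|\lambda|}+|x-x_\lambda|\big)^{d}} . \tag{2}$$

The *flat design* is $q=1$. In either case, draw $X_1,\dots,X_N$ independently from $q$ and obtain the simulator outputs $Y_1,\dots,Y_N$.

*Step 2: sieve and response matrix.* Put

$$q_\lambda=\min_{I_\lambda}q,\qquad \rho_\lambda=\frac{2^{(\kappa+d)|\lambda|}}{Nq_\lambda},\qquad \Lambda=\{\lambda:\rho_\lambda\le\ell^{-3}\}. \tag{3}$$

Since $q_\lambda\le2^{d|\lambda|}$, we have $\rho_\lambda\ge2^{\kappa|\lambda|}/N$. In particular, $|\lambda|\le J$ on $\Lambda$. For $\lambda\in\Lambda$ and $|\mu|\le|\lambda|+\log_2N$, compute

$$\bar A_{\mu\lambda}=\frac{2^{b|\mu|}}N\sum_{i=1}^N\frac{\psi_\lambda(X_i)\psi_\mu(Y_i)}{q(X_i)},$$

where lost points contribute zero. Define

$$\sigma_{\mu\lambda}=\frac{2^{b|\mu|}}{\sqrt{Nq_\lambda}}\Big(\frac{2^{\min(|\mu|,|\lambda|)}}{D(\mu,\lambda)}\Big)^{\gamma/2},\qquad
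\beta_{\mu\lambda}=\frac{2^{b|\mu|+(|\mu|+|\lambda|)d/2}}{Nq_\lambda},\qquad
\tau_{\mu\lambda}=\ell\sigma_{\mu\lambda}+\ell^2\beta_{\mu\lambda}.$$

Set $\hat A_{\mu\lambda}=\bar A_{\mu\lambda}$ if $|\bar A_{\mu\lambda}|>2\tau_{\mu\lambda}$. All other entries of $\hat A$ are zero.

*Step 3: unfolding.* Put $\hat u_\mu=2^{b|\mu|}\hat g_\mu$. Let $\hat f$ be the minimizer of $\|\hat Av-\hat u\|$ over $v$ supported on $\Lambda$, of least norm if there are several.

The procedure uses $b$. It does not use $r$, $L$ or any smoothness of $f$.

**Theorem 1:** *Let $k\in\mathbf K(L)$, let $f\in L^2(E)$ be nonnegative, and let $g=\mathscr Kf$. There are constants $C$ and $N_0$, depending only on $b,r,d,L$ and the basis, such that the following holds for $N\ge N_0$. Given the data, with probability at least $1-N^{-2}$, the guided design yields*

$$\|\hat f-f\|^2\le C\|\hat g-g\|_{(b)}^2+C(\log N)^{10}\,\mathscr E_N(f).$$

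*For the flat design, the same statement holds with last term $C(\log N)^4\,\mathscr E^\flat_N(f)$.*

By A2 and A3, $\|\hat g-g\|_{(b)}$ is comparable to $\|\mathscr K^{-1}\hat g-f\|$. The first term is therefore, up to a constant, the error of unfolding $\hat g$ with the exact operator. The second term is the price of simulation.

The next theorem shows that this price must be paid near each individual spectrum, even with unlimited data. For a kernel $k_0$ with operator $\mathscr K_0$, an intensity $f_0$ and $0<\varepsilon<1$, define

$$U_\varepsilon(k_0,f_0)=\big\{(k,f):\ k\in\mathbf K(2L),\ \ |k-k_0|\le\varepsilon k_0,\ \ |f-f_0|\le\varepsilon f_0,\ \ \mathscr Kf=\mathscr K_0f_0\big\}.$$

**Theorem 2:** *Let $k_0\in\mathbf K(L)$ satisfy B1. Let $1/L'\le f_0\le L'$ and $\|f_0\|_{(\eta)}\le L'$ for some $\eta>0$. Then, for all $t>0$ and $N\ge3$, every strategy and every estimator $\tilde f$,*

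$$\sup_{(k,f)\in U_\varepsilon(k_0,f_0)}\mathrm E\|\tilde f-f\|^2\ \ge\ c\,(\log N)^{-2}\,\mathscr E_N(f_0).$$

*Here $c>0$ depends only on $b,r,d,L,L',\eta,\varepsilon$ and the basis. For bounded strategies, the same holds with $\mathscr E^\flat_N(f_0)$, and $c$ then depends also on the density bound.*

*Moreover, $\mathscr E_N(f)\le C(\log N)^6\mathscr E_N(f_0)$ and $\mathscr E_N^\flat(f)\le C\mathscr E_N^\flat(f_0)$ throughout $U_\varepsilon(k_0,f_0)$.*

The last statement shows that the two theorems match, up to logarithms, on the same set of parameters. At that precision they have two practical consequences. First, reacting to earlier simulator outputs brings nothing beyond the single look at the data in (2). Second, tuning the event generator to a bounded spectrum brings nothing over flat sampling. A gain requires concentrating the simulated events near the sharp features of the spectrum.

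## 3 Convergence rates and the size of the simulation

Let $1\le p\le2$ and $d/p\le\alpha<r$, and put $\alpha'=\alpha-d/p+d/2$. Define

$$\|f\|_{\alpha,p}=\sup_j\,2^{j\alpha'}\Big(\sum_{|\lambda|=j}|f_\lambda|^p\Big)^{1/p},\qquad
\mathscr F=\{f:\ 0\le f\le M,\ \|f\|_{\alpha,p}\le M\}.$$

For regular wavelets, this is an equivalent norm on the Besov space $B^\alpha_{p,\infty}$. Consider the minimax risk

$$\mathscr R(t,N)=\inf\ \sup_{k\in\mathbf K(2L),\,f\in\mathscr F}\mathrm E\|\tilde f-f\|^2 ,$$

where the infimum is over all strategies and estimators. Let $\mathscr R_{\rm blind}(t,N)$ be the same quantity for blind strategies. Put

$$e_0=\min\Big\{\frac{2\alpha}{2\alpha+2b+d},\frac{\alpha'}{\alpha'+b}\Big\},\quad
e_1=\min\Big\{\theta,\frac{2\alpha}{\kappa+d},\frac{2\alpha'}{\kappa}\Big\},\quad
e_2=\min\Big\{\theta,\frac{2\alpha'}{\kappa+d}\Big\}.$$

**Theorem 3:** *Let $1\le p\le2$ and $d/p\le\alpha<r$, and suppose that some $k_0\in\mathbf K(L)$ satisfies B1. There are positive constants $c,C$ such that, for all $t,N\ge3$,*

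$$c\,(t^{-e_0}+N^{-e_1})\ \le\ \mathscr R(t,N)\ \le\ C(\log t)^6\,t^{-e_0}+C(\log N)^{12}N^{-e_1}.$$

*The same bounds hold for $\mathscr R_{\rm blind}(t,N)$ with $e_2$ in place of $e_1$. The lower bound $ct^{-e_0}$ remains valid when the kernel is known to be $k_0$.*

Let $N$ be a power of $t$. The known-kernel exponent $e_0$ is then attainable exactly when this power is at least $e_0/e_1$. For blind strategies the threshold is $e_0/e_2$. Since $\alpha<r$ and $2\alpha'\ge d$, we have

$$e_0<e_2\le e_1 .$$

Both thresholds are thus smaller than one. They differ if and only if $p<2$ and $2\alpha'/(\kappa+d)<\theta$.

Take $d=\alpha=p=1$. The corresponding Besov space contains the functions of bounded variation, so the spectra may have jumps. The table gives the required sizes of the simulation, with the exponents evaluated in the limit of large $r$.

| Singularity of the kernel | $b$ | $e_0$ | Blind simulation | Guided simulation |
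|---|---|---|---|---|
| Abel | $1/2$ | $1/2$ | $t^{3/4}$ | $t^{1/2}$ |
| One-sided exponential | $1$ | $1/3$ | $t^{2/3}$ | $t^{1/3}$ |
| Laplace | $2$ | $1/5$ | $t^{4/5}$ | $t^{3/5}$ |

Theorem 3 also connects the two theories described in the introduction. For $p=2$ and $b\ge d$, we have $e_1=e_2=\min(\theta,\alpha/b)$. As $r$ decreases to $\alpha$, this tends to the exponent $2\alpha/(2\alpha+2b+d)$ for general noisy operators. As $r\to\infty$, it tends to the convolution exponent $\min(1,\alpha/b)$, although translation invariance is not assumed.

In their most favourable case, that of a diagonal wavelet matrix, Hoffmann and Reiss (2008) obtain the exponent $\min\{1,(2\alpha-d)/(2b)\}$. For $b\ge d$ and $r\to\infty$, our blind exponent has $2\alpha'$ in place of $2\alpha-d$. These two numbers coincide for $p=1$, and $2\alpha'$ is larger otherwise. For $b<d$, the denominator $2b$ is replaced by $b+d$. This comes from the singularity of the kernel, which inflates the variance of the simulated matrix near its diagonal.

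The scope of these results has limits. The lower bounds need not apply if more is known about the kernel, such as a parametric form or translation invariance. Gaussian smearing, tomography and boundary effects are not covered by A1–A3.

## 4 Auxiliary results and proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on the fixed parameters and the basis. For a pair $(\mu,\lambda)$ we abbreviate $h=|\mu|-|\lambda|$ and $D=D(\mu,\lambda)$. The first lemma collects standard facts about almost diagonal matrices.

**Lemma 1:** *Let $s\ge0$, $s'>0$ and $|T_{\mu\lambda}|\le\omega_{s,s'}(\mu,\lambda)$.*

*(a) For $1\le p\le\infty$, the block of $T$ from level $j$ to level $j+h$ has $\ell^p$-norm $\lesssim2^{-s|h|}2^{hd(1/p-1/2)}$.*

*(b) If $s>0$, then $T$ is bounded for $\|\cdot\|$, and for $\|\cdot\|_{\alpha,p}$ when $0<\alpha<s$. If $s=0$ and $T$ vanishes for $|h|>H\ge1$, then its $\ell^2$-norm is $\lesssim H$.*

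*(c) If $s>0$ and $v$ is supported on level $j$, then $\sup_x|(Tv)(x)|\lesssim2^{jd/2}\max_\lambda|v_\lambda|$.*

*(d) For every level $i$, $\ \sum_{|\nu|=i}\omega(\mu,\nu)\omega(\nu,\lambda)\lesssim\omega(\mu,\lambda)$.*

*Proof:* Counting grid points gives, for $0\le n\le i$ and every $x$,

$$\sum_{|\nu|=i}(1+2^n|x-x_\nu|)^{-d-s'}\lesssim2^{(i-n)d}. \tag{4}$$

The absolute column sums of the block are therefore $\lesssim2^{-s|h|+hd/2}$, and its absolute row sums are $\lesssim2^{-s|h|-hd/2}$. Interpolation gives (a). Summation over $h$ gives (b). For (c), use (a) with $p=\infty$, the bound on $|\psi_\lambda|$ and bounded overlap, and sum over $h$.

For (d), assume by symmetry that $j=|\lambda|\le j'=|\mu|$. Put $n=\min(i,j)$, $n'=\min(i,j')$ and $z=|x_\lambda-x_\mu|$. We claim that

$$\sum_{|\nu|=i}(1+2^n|x_\lambda-x_\nu|)^{-d-r}(1+2^{n'}|x_\nu-x_\mu|)^{-d-r}\lesssim2^{(i-n')d}(1+2^nz)^{-d-r}.$$

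If $2^nz\le1$, or on the part of the sum where $|x_\lambda-x_\nu|\ge z/2$, bound the first factor and apply (4) to the second. In the remaining case $|x_\nu-x_\mu|\ge z/2$ and $2^nz>1$. The second factor is then $\lesssim2^{-(n'-n)d}(1+2^nz)^{-d-r}$, and (4) applies to the first. This proves the claim.

Next, $(1+2^nz)^{-1}\le2^{j-n}D^{-1}$. Including the level factors, the ratio of the two sides of (d) is at most a constant times $2^{-r(j-i)}$ if $i<j$, times $1$ if $j\le i\le j'$, and times $2^{-2r(i-j')}$ if $i>j'$. ∎

The design (2) is built from the folded spectrum, but it must serve the unfolded one. The next lemma makes this transfer. For $\Gamma\ge1$, put

$$\mathscr E_{N,\Gamma}(v)=\sum_{j,m}(v^*_{j,m})^2\min\{1,\Gamma(2^{\kappa j}m/N)^\theta\}.$$

The weights increase with $m$. By the rearrangement inequality, any other ordering of the coefficients within the levels gives a sum at least as large. Ordering the coefficients of $v$ according to those of $v'$, we obtain

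$$\mathscr E_{N,\Gamma}(v)\le2\Gamma\,\mathscr E_N(v')+2\|v-v'\|^2 . \tag{5}$$

**Lemma 2:** *Let $v\in\ell^2$ and $|T_{\mu\lambda}|\lesssim\omega(\mu,\lambda)$. Define $q$ by (2), using the ranks of the $|v_\lambda|$, and define $\rho$ by (3). Then, for $\Gamma\ge1$,*

$$\sum_\mu\min\{1,\Gamma\rho_\mu^\theta\}\,(Tv)_\mu^2\lesssim\mathscr E_{N,\Gamma\ell^3}(v). \tag{6}$$

*Moreover,*

$$\mathscr E_N(Tv)\lesssim\ell^3\mathscr E_N(v),\qquad \mathscr E^\flat_N(Tv)\lesssim\mathscr E_N^\flat(v). \tag{7}$$

*Proof:* At level $j$, both $\sum_\lambda R(\lambda)^{-1}$ and $\int(2^{-j}+|x-x_\lambda|)^{-d}dx$ are $\lesssim j+1$. The normalizing integral in (2) is therefore $\lesssim\ell^3$. Keep only one term $\lambda$ of (2), with $|\lambda|\le J$. For every $\mu$, this gives

$$q_\mu\gtrsim\frac{2^{d\min(|\mu|,|\lambda|)}}{\ell^3R(\lambda)D^d},\qquad\text{hence}\qquad
\rho_\mu\lesssim\ell^3\,\frac{2^{\kappa|\lambda|}R(\lambda)}N\,2^{(\kappa+d)|h|}D^d .$$

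Write $W_\mu=\min\{1,\Gamma\rho_\mu^\theta\}$ and $W'_\lambda=\min\{1,\Gamma\ell^3(2^{\kappa|\lambda|}R(\lambda)/N)^\theta\}$. Then

$$W_\mu\lesssim W'_\lambda\,\big(2^{(\kappa+d)|h|}D^d\big)^\theta .$$

This also holds for $|\lambda|>J$, because $W'_\lambda=1$ there. Consequently,

$$W_\mu^{1/2}|T_{\mu\lambda}|(W'_\lambda)^{-1/2}\lesssim\omega_{s,s'}(\mu,\lambda),\qquad s=r-\frac{(\kappa+d)\theta}2,\quad s'=r-\frac{d\theta}2 .$$

Both exponents are positive, since $d<\kappa+d<2r+2b+d$. Lemma 1(b) proves (6). The weights in $\mathscr E_N^\flat$ change by a factor of at most $2^{(\kappa+d)\theta|h|}$ between levels, so the same argument proves the second part of (7).

By bounded overlap, $\sum_{|\mu|=j}q_\mu\lesssim2^{jd}$. If $q_\mu$ is the $m$-th largest value at level $j$, it follows that $\rho_\mu\gtrsim2^{\kappa j}m/N$. The rearrangement inequality now gives $\mathscr E_N(Tv)\lesssim\sum_\mu\min\{1,\rho_\mu^\theta\}(Tv)_\mu^2$. Apply (6) with $\Gamma=1$ to finish the proof. ∎

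For sequential strategies we need Assouad's lemma (see Tsybakov (2009)) with an average of divergences in place of their maximum.

**Lemma 3:** *Let $(P_\xi,f_\xi)$, $\xi\in\{0,1\}^n$, satisfy $\|f_\xi-f_{\xi'}\|^2\ge B\sum_\mu|\xi_\mu-\xi'_\mu|$. Let $\xi^{(\mu)}$ denote $\xi$ with coordinate $\mu$ changed. Suppose that the average of $\mathrm{KL}(P_\xi,P_{\xi^{(\mu)}})$ over all pairs $(\mu,\xi)$ with $\xi_\mu=0$ is at most $1/2$. Then every estimator satisfies $\max_\xi\mathrm E_\xi\|\tilde f-f_\xi\|^2\ge nB/16$.*

*Proof:* Let $f_{\tilde\xi}$ be a member of the family nearest to $\tilde f$. Then $\|\tilde f-f_\xi\|^2\ge(B/4)\sum_\mu|\tilde\xi_\mu-\xi_\mu|$. For each pair $\xi,\xi^{(\mu)}$, the two probabilities of an error in coordinate $\mu$ add up to at least one minus the total variation distance. By the inequalities of Pinsker and Jensen, the average of these distances is at most $1/2$. The expected number of errors, averaged over $\xi$, is thus at least $n/4$. ∎

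The following proposition treats an arbitrary design density.

**Proposition 1:** *Let $k\in\mathbf K(L)$, and let $q$ be a positive continuous density, fixed given the data. Put $w_\lambda=\min\{1,\ell^4\rho_\lambda^\theta\}$. For $N\ge N_0$, with conditional probability at least $1-N^{-2}$, the estimator of Steps 2 and 3 satisfies*

$$\|\hat f-f\|^2\lesssim\|\hat g-g\|_{(b)}^2+\sum_\lambda w_\lambda f_\lambda^2 .$$

*The constants do not depend on $q$.*

*Proof:* We first bound the errors of single entries. Since $\gamma<d$, condition A1 gives

$$\iint\psi_\lambda(x)^2\psi_\mu(y)^2k(x,y)\,dx\,dy\lesssim\big(2^{\min(|\mu|,|\lambda|)}/D\big)^{\gamma}.$$

Indeed, if $D>1+4c_0$, then $|x-y|\ge|x_\lambda-x_\mu|/2$ on the supports. Otherwise, integrate first in the variable of the coarser wavelet.

Thus $\bar A_{\mu\lambda}$ has mean $A_{\mu\lambda}$ and variance $\lesssim\sigma_{\mu\lambda}^2$. It is a sum of independent terms bounded by $c_0^2\beta_{\mu\lambda}$. By Bernstein's inequality,

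$$\mathrm P\big(|\bar A_{\mu\lambda}-A_{\mu\lambda}|>\tau_{\mu\lambda}\big)\le2e^{-c\ell^2}.$$

The number of computed entries is bounded by a power of $N$. For large $N$, with probability at least $1-N^{-2}$, none of these deviations occurs. We work on that event. A retained entry then has $|A_{\mu\lambda}|\ge\tau_{\mu\lambda}$, and a computed entry which is set to zero has $|A_{\mu\lambda}|\le3\tau_{\mu\lambda}$. Suppressing the indices, all computed entries therefore satisfy

$$|\hat A-A|\lesssim\min(\omega,\tau)\le\omega^{1-\zeta}(\ell\sigma)^{\zeta}+\omega^{1-\zeta/2}(\ell^2\beta)^{\zeta/2},\qquad0<\zeta\le\theta. \tag{8}$$

We next pass from entries to operator norms. Using $\kappa+d=2b+\gamma$ and $b+\gamma\ge d$, we find

$$\sigma_{\mu\lambda}=\rho_\lambda^{1/2}\,2^{bh+\gamma\min(h,0)/2}D^{-\gamma/2},\qquad \beta_{\mu\lambda}\le\rho_\lambda\,2^{(b+d/2)h}.$$

Hence each term on the right of (8) is at most $(\ell^2\rho_\lambda)^{\zeta/2}\omega_{s,s'}(\mu,\lambda)$, with the following exponents.

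| Term | $s$ for $h\ge0$ | $s$ for $h<0$ | $s'$ |
|---|---|---|---|
| First | $r(1-\zeta/\theta)$ | $(1-\zeta)r+\zeta\kappa/2$ | $r(1-\zeta/\theta)+\zeta\kappa/2$ |
| Second | $r-\zeta(r+b+d)/2$ | $(1-\zeta/2)r+\zeta b/2$ | $r-\zeta(r+d)/2$ |

All six numbers are positive, except that the first one vanishes when $\zeta=\theta$.

For $\lambda\in\Lambda$, the entries which were not computed have $h>\log_2N$. For them $2^{-h}\le\rho_\lambda\le1$, so

$$|\hat A_{\mu\lambda}-A_{\mu\lambda}|\le L\,\omega(\mu,\lambda)\le L(\ell^2\rho_\lambda)^{\zeta/2}\,\omega_{r-\theta/2,\,r}(\mu,\lambda),$$

and $r-\theta/2>0$.

Now apply Lemma 1(b) with $\zeta=\theta/2$ and with $\zeta=\theta$. In the first case use $\ell^2\rho_\lambda\le\ell^{-1}$ on $\Lambda$. In the second, use $|h|\lesssim\ell$ for the computed entries. For all $v$ supported on $\Lambda$, we obtain

$$\|(\hat A-A)v\|\lesssim\ell^{-\theta/4}\|v\|,\qquad \|(\hat A-A)v\|^2\lesssim\ell^4\sum_\lambda\rho_\lambda^\theta v_\lambda^2 . \tag{9}$$

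Splitting $v$ according to whether $\ell^4\rho_\lambda^\theta\le1$ gives $\|(\hat A-A)v\|^2\lesssim\sum_\lambda w_\lambda v_\lambda^2$. Also, A3 and the first part of (9) give $\|\hat Av\|\gtrsim\|v\|$ for such $v$, once $N$ is large.

Finally, let $f_\Lambda$ be the restriction of $f$ to $\Lambda$. Put $u=Af$, so that $\|\hat u-u\|=\|\hat g-g\|_{(b)}$. By the least squares property,

$$\|\hat f-f_\Lambda\|\lesssim\|\hat A(\hat f-f_\Lambda)\|\le\|\hat Af_\Lambda-\hat u\|\le\|(\hat A-A)f_\Lambda\|+\|A(f-f_\Lambda)\|+\|u-\hat u\|.$$

Since $w_\lambda=1$ outside $\Lambda$, the proposition follows. ∎

The lower bounds rest on a family of detectors which, combined with different spectra, produce identically distributed data.

**Proposition 2:** *Let $k_0\in\mathbf K(L)$ satisfy B1, and let $1/L'\le f_0\le L'$. Let $S$ consist of $m$ indices of one level $j$ and one type, with $|f_{0,\lambda}|\ge a>0$ on $S$. Then every estimator satisfies*

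$$\sup_{U_\varepsilon(k_0,f_0)}\mathrm E\|\tilde f-f\|^2\gtrsim ma^2\min\{1,(2^{\kappa j}/n)^\theta\}$$

*in each of the following cases:*

*(i) the strategy is arbitrary and $n=N/m$;*

*(ii) the strategy is bounded and $n=N2^{-jd}$;*

*(iii) $S=\{\lambda\}$, $n=2^{\kappa j}$, and the expected number of calls in $I_\lambda$ under $(k_0,f_0)$ is $\lesssim n$.*

*For given $p$ and $0<\alpha<r$, the supremum may be restricted to $f$ with $\|f-f_0\|_{\alpha,p}\le\varepsilon\|f_0\|_{\alpha,p}$.*

*Proof:* Let $h\ge0$ be the smallest integer with $2^{\kappa j+h(2r+2b+d)}\ge n$. Then

$$2^{-2hr}\gtrsim\min\{1,(2^{\kappa j}/n)^\theta\}. \tag{10}$$

Fix an integer $c_1>2c_0$ and a nonconstant type. For $\lambda\in S$, let $G(\lambda)$ be the set of the $2^{hd}$ indices of that type and of level $j+h$ whose positions lie in $x_\lambda+2^{-j}[c_1,c_1+1)^d$. These sets are disjoint.

If $\mu\in G(\lambda)$, $x\in I_\lambda$ and $y\in I_\mu$, then $y-x$ has a representative with positive coordinates $\lesssim2^{-j}$. Reducing it to $(0,1]^d$ does not increase them. Thus B1 gives

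$$k_0(x,y)\gtrsim2^{\gamma j}\quad\text{on }I_\lambda\times I_\mu . \tag{11}$$

*The kernels.* Let $\xi$ be a zero-one vector indexed by $\bigcup_{\lambda\in S}G(\lambda)$, and let $\delta>0$ be a small constant. Put

$$\Delta^\xi_{\mu\lambda}=\delta\,\xi_\mu\,2^{-h(r+d/2)}\frac a{f_{0,\lambda}}\qquad(\lambda\in S,\ \mu\in G(\lambda)),$$

with all other entries zero, and define

$$k_\xi(x,y)=k_0(x,y)+2^{-b(j+h)}\sum_{\mu,\lambda}\Delta^\xi_{\mu\lambda}\psi_\lambda(x)\psi_\mu(y).$$

The added term integrates to zero in $y$. By bounded overlap, its modulus is $\lesssim\delta2^{(d-b)j}\le\delta2^{\gamma j}$. By (11), $|k_\xi-k_0|\lesssim\delta k_0$.

The matrix of $k_\xi$ is $A_\xi=A_0+\Delta^\xi$, and $|\Delta^\xi|\lesssim\delta\omega$ entrywise. For small $\delta$,

$$A_\xi^{-1}=\sum_{i\ge0}(-A_0^{-1}\Delta^\xi)^iA_0^{-1}.$$

In each product, every inner summation index is confined to one level, either $j$ or $j+h$. By Lemma 1(d), the entries of the $i$-th term are bounded by $(C\delta)^iL\omega$. Hence $k_\xi\in\mathbf K(2L)$ for small $\delta$.

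*The intensities.* Put

$$f_\xi=A_\xi^{-1}A_0f_0=f_0-A_\xi^{-1}\Delta^\xi f_0 .$$

Then $\mathscr K_\xi f_\xi=\mathscr K_0f_0$. The vector $\Delta^\xi f_0$ is supported on level $j+h$, and its entries are at most $\delta a2^{-hd/2}$. Also $a\lesssim2^{-jd/2}$, because $f_0$ is bounded. Lemma 1(a)–(c) gives

$$\max_{|\lambda|=j}|f_{\xi,\lambda}-f_{0,\lambda}|\lesssim\delta a,\qquad
\|f_\xi-f_0\|_{\alpha,p}\lesssim\delta\|f_0\|_{\alpha,p},\qquad
\sup_x|f_\xi(x)-f_0(x)|\lesssim\delta .$$

For small $\delta$, all pairs $(k_\xi,f_\xi)$ therefore lie in the required set, and $|f_{\xi,\lambda}/f_{0,\lambda}|\ge1/2$ on $S$. From the identity $A_\xi(f_\xi-f_{\xi'})=(\Delta^{\xi'}-\Delta^\xi)f_{\xi'}$ we obtain

$$\|f_\xi-f_{\xi'}\|^2\gtrsim\delta^2a^22^{-h(2r+d)}\sum_\mu|\xi_\mu-\xi'_\mu| . \tag{12}$$

*The divergences.* Let $P_\xi$ be the joint law of the data and the simulation. The law of the data does not depend on $\xi$. Neither do the rule for choosing inputs and the probability of losing a simulated point. For $\mu\in G(\lambda)$, by (11), the Kullback–Leibler divergence between the outputs of one call at $x$ is at most

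$$\int\frac{\big(k_\xi(x,y)-k_{\xi^{(\mu)}}(x,y)\big)^2}{k_{\xi^{(\mu)}}(x,y)}\,dy
\lesssim\delta^2\,2^{-\gamma j-2b(j+h)-h(2r+d)}\psi_\lambda(x)^2\lesssim\frac{\delta^2}n\mathbf 1_{I_\lambda}(x).$$

Let $N_\lambda$ be the number of calls in $I_\lambda$. The chain rule gives

$$\mathrm{KL}(P_\xi,P_{\xi^{(\mu)}})\lesssim\delta^2\,\mathrm E_\xi N_\lambda/n .$$

We check that the average of $\mathrm E_\xi N_\lambda$ over the pairs $(\mu,\xi)$ with $\xi_\mu=0$ is $\lesssim n$. In case (i), it is at most twice the average over all pairs, which is $\lesssim N/m$ because $\sum_{\lambda\in S}N_\lambda\lesssim N$. In case (ii), each expectation is $\lesssim N2^{-jd}$. In case (iii), $h=0$ and there is only one coordinate, so the average involves only $\xi=0$.

For small $\delta$, Lemma 3 thus applies, with $m2^{hd}$ coordinates. Together with (12), it bounds the risk from below by a multiple of $ma^22^{-2hr}$. Now use (10). ∎

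**Proof of Theorem 1:** For $q=1$, we have $\sum_\lambda w_\lambda f_\lambda^2\le\ell^4\mathscr E_N^\flat(f)$, and Proposition 1 gives the result.

For the guided design, put $u=Af$. The sequences $\hat u$ and $\hat g$ have the same ranks within levels. Apply (6) with $T=A^{-1}$, $v=\hat u$ and $\Gamma=\ell^4$, then (5), and then (7) with $T=A$. Since $w_\lambda\le1$,

$$\begin{aligned}
\sum_\lambda w_\lambda f_\lambda^2&\lesssim\|\hat u-u\|^2+\sum_\lambda w_\lambda(A^{-1}\hat u)_\lambda^2
\lesssim\|\hat u-u\|^2+\mathscr E_{N,\ell^7}(\hat u)\\
&\lesssim\|\hat u-u\|^2+\ell^7\mathscr E_N(u)\lesssim\|\hat g-g\|_{(b)}^2+\ell^{10}\mathscr E_N(f).
\end{aligned}$$

Proposition 1 completes the proof. ∎

**Proof of Theorem 2:** Denote the supremum of the risk by $V$. Among the $m$ largest coefficients of $f_0$ at level $j$, at least $2^{-d}m$ have the same type. Proposition 2(i) gives, for every $j$ and $m$,

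$$(f^*_{0,j,m})^2\min\{1,(2^{\kappa j}m/N)^\theta\}\lesssim V/m .$$

Sum this over $m$ and over $j\le\lceil(2\eta)^{-1}\log_2N\rceil$. These levels contribute $\lesssim\ell^2V$ to $\mathscr E_N(f_0)$. The remaining levels contribute at most $\|f_0\|_{(\eta)}^2/N$. This is $\lesssim V$, because $f^*_{0,0,1}\ge\int f_0\ge1/L'$, and so the case $j=0$, $m=1$ gives $V\gtrsim N^{-\theta}$.

For bounded strategies, use Proposition 2(ii) in the same way. Finally, $f=A^{-1}A_0f_0$ on $U_\varepsilon(k_0,f_0)$. Two applications of (7) give the last statement of the theorem. ∎

**Proof of Theorem 3:** *Upper bounds.* Put $\tau_t=t^{-1/2}(\log t)^2$. For $2^{d|\mu|}\le t$, let $\hat g_\mu$ be the empirical coefficient $t^{-1}\int\psi_\mu\,d\Pi_t$ if its modulus exceeds $2\tau_t$. Set all other coefficients to zero.

By A1, $g$ is uniformly bounded. We use Bernstein's inequality for Poisson integrals (Reynaud-Bouret (2003)):

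$$\mathrm P\Big(\Big|\int\varphi\,d\Pi_t-t\!\int\varphi g\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2t\int\varphi^2g+\frac23x\sup|\varphi|}\Big).$$

It shows that, outside an event of probability $\lesssim1/t$, all the empirical coefficients are within $\tau_t$ of their means. At the omitted levels, $|g_\mu|\lesssim2^{-d|\mu|/2}\le\tau_t$. With $u=Af$, it follows that

$$\|\hat g-g\|_{(b)}^2\lesssim\sum_{j,m}\min\{(u^*_{j,m})^2,\,2^{2bj}\tau_t^2\}. \tag{13}$$

By Lemma 1(b), $\|u\|_{\alpha,p}\lesssim1$. Hence both $u^*_{j,m}$ and $f^*_{j,m}$ are $\lesssim2^{-j\alpha'}m^{-1/p}$. Write $m\asymp2^{jdz}$ with $z\in[0,1]$, and put $P(z)=2\alpha'+2z(\alpha-\alpha')$. Then $m(u^*_{j,m})^2$ and $m(f^*_{j,m})^2$ are $\lesssim2^{-jP(z)}$. After multiplication by $m$, the terms of (13) and of $\mathscr E_N(f)$ are bounded, up to constants, by

$$\min\{2^{-jP(z)},2^{j(2b+dz)}\tau_t^2\}\le\tau_t^{2P(z)/(P(z)+2b+dz)}$$

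and

$$2^{-jP(z)}\min\{1,(2^{j(\kappa+dz)}/N)^\theta\}\le N^{-\min\{\theta,\,P(z)/(\kappa+dz)\}},$$

respectively. Ratios of positive affine functions are monotone, so the worst cases are $z=0$ and $z=1$. The two bounds are thus at most $(\log t)^4t^{-e_0}$ and $N^{-e_1}$. For $\mathscr E^\flat_N(f)$, replace $\kappa+dz$ by $\kappa+d$. This gives $N^{-e_2}$.

Summing $1/m$ over the levels $j\le\log_2t$, or $j\le\log_2N$, costs two more powers of the logarithm. Since $p\le2$ and $2\alpha'\ge1$, the higher levels contribute $\lesssim1/t$, or $\lesssim1/N$.

Apply Theorem 1 and truncate $\hat f$ to $[0,M]$. The exceptional events contribute $\lesssim t^{-1}+N^{-2}$ to the risk. The flat design is blind, so both upper bounds follow. Values $N<N_0$ are covered by enlarging $C$.

*Lower bounds in $N$.* Let $S$ consist of $m$ indices of level $j$ and of one nonconstant type. Put

$$a=c_2\,2^{-j\alpha'}m^{-1/p},\qquad f_0=\frac M4+a\sum_{\lambda\in S}\psi_\lambda .$$

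Since $\alpha'\ge d/2$, a small constant $c_2$ ensures that $M/8\le f_0\le M/2$ and $\|f_0\|_{\alpha,p}\le M/2$. With $\varepsilon=1/2$, the intensities in Proposition 2 belong to $\mathscr F$. Apply case (i) with three choices:

- $j=0$ and $m=1$, which gives $N^{-\theta}$;
- $2^{(\kappa+d)j}\asymp N$ and $m=2^{jd}$, which gives $N^{-2\alpha/(\kappa+d)}$;
- $2^{\kappa j}\asymp N$ and $m=1$, which gives $N^{-2\alpha'/\kappa}$.

Hence $\mathscr R(t,N)\gtrsim N^{-e_1}$.

For a blind strategy, take $2^{(\kappa+d)j}\asymp N$. Under $k_0$, the law of the inputs does not depend on $f$. By bounded overlap, some nonconstant $\psi_\lambda$ of level $j$ has $\mathrm EN_\lambda\lesssim N2^{-jd}\asymp2^{\kappa j}$. Take $S=\{\lambda\}$. Case (iii) gives the bound $N^{-2\alpha'/(\kappa+d)}$. Together with the bound $N^{-\theta}$, this proves $\mathscr R_{\rm blind}(t,N)\gtrsim N^{-e_2}$.

*Lower bound in $t$.* Keep the kernel $k_0$ fixed, so that the simulation adds nothing to the divergences. With $S$ and $a$ as above, put

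$$f_\xi=\frac M4+aA_0^{-1}\xi,\qquad\xi\in\{0,1\}^S .$$

By Lemma 1, $f_\xi\in\mathscr F$ and $f_\xi\ge M/8$ for small $c_2$. Condition B1 then gives $\mathscr K_0f_\xi\gtrsim1$. Changing $\xi_\lambda$ changes the folded intensity by $\pm a2^{-bj}\psi_\lambda$. The corresponding divergence between the Poisson processes is therefore $\lesssim ta^22^{-2bj}$. Also, $\|f_\xi-f_{\xi'}\|^2\gtrsim a^2\sum_\lambda|\xi_\lambda-\xi'_\lambda|$.

Lemma 3 gives the lower bound $cma^2$ whenever $ta^22^{-2bj}$ is small. Take $m=1$ with $2^{2j(\alpha'+b)}\asymp t$, and then $m=2^{jd}$ with $2^{j(2\alpha+2b+d)}\asymp t$. For small $c_2$, these choices give $t^{-\alpha'/(\alpha'+b)}$ and $t^{-2\alpha/(2\alpha+2b+d)}$. The larger of the two is $t^{-e_0}$. ∎
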